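# Learning Hyperstars From Shortest Path Queries: Tight Bounds for Deterministic Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an absolute constant factor, how many adaptive shortest path (SP) queries a deterministic learner needs to identify a hyperstar. Suppose the target is known to have $n$ vertices, $m\ge2$ edges, $t>m$ vertices outside its center, and at least $s$ such vertices in each edge. Then the query complexity is

$$\Theta\Big(n+mt+\frac{n^2}{ms}\min\Big\{s,\ \log_m\frac ns,\ \ln\frac nt\Big\}\Big).$$

For hyperstars with $m\le n-2$ edges and a center of size at most $c$, we obtain $\Theta(mn+cn/m)$. This corrects the bound $\Theta(mn+cn)$ stated by Fallat, Maliuk, Mojallal, and Zilles. By contrast, their algorithm for hyperpaths with at least three edges cannot be improved by more than four queries. Our main lower bound uses an information-theoretic construction of many large, mutually non-adjacent sets in an arbitrary sparse graph.

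**Keywords:** Hyperstar, Hypertree, Shortest path query, Query complexity, Turán number

## 1. Introduction

A hypergraph records which groups of objects interact. When only distances between objects can be measured, recovering these groups becomes a query learning problem. The learner knows the vertices, and each shortest path (SP) query reveals the distance between two of them.

For trees, the number of queries needed is well understood in terms of order and maximum degree (Hein, 1989; King et al., 2003; Bastide and Groenland, 2025). Fallat et al. (2024) initiated the study of hypertrees in this model. Subsequently, Fallat et al. (2025) gave an asymptotically optimal algorithm for orderly hypertrees of diameter at least three.

The remaining case, diameter two, is that of *hyperstars*, whose edges consist of a common center and pairwise disjoint petals. The later paper sets hyperstars aside because their worst-case complexity is quadratic. The earlier one states that hyperstars with $m$ edges and a center of size at most $c$ have complexity $\Theta(mn+cn)$, even if $m$ and $c$ are known. The term $mn$ comes from learning a partition (Reyzin and Srivastava, 2007; Liu and Mukherjee, 2022). The term $cn$ pays for finding a first pair of vertices at distance two.

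We ask how far the adaptive bounds of Fallat et al. (2024) for hyperpaths and hyperstars can be improved by deterministic learners. For hyperpaths with at least three edges, almost nothing can be gained: their algorithm uses $3n-6$ queries, and we show that $3n-10$ are necessary.

For hyperstars, a polynomial improvement is possible. We give a learner that uses $O(mn+cn/m)$ queries without knowing $m$ or $c$, and we prove it optimal whenever $2\le m\le n-2$. For $m=\sqrt n$ and $c=n/2$, the complexity is thus $\Theta(n^{3/2})$ rather than $\Theta(n^2)$.

Our main result also accounts for the sizes of the petals. If the $m\ge2$ petals are known to have at least $s$ vertices each and $t>m$ vertices in total, the complexity is

$$\Theta\Big(n+mt+\frac{n^2\lambda}{ms}\Big),\qquad\text{where}\quad\lambda=\min\Big\{s,\ \log_m\frac ns,\ \ln\frac nt\Big\}.\tag{1}$$

All parameters may grow with $n$. The choice $t=ms$ settles uniform hyperstars with petals of size at least two. Each term in the minimum corresponds to a different query strategy, and our lower bound shows that the best of these three is always optimal up to a constant factor.

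Behind this bound lies an extremal question: how many edges must be deleted from $K_n$ to destroy every complete $m$-partite graph with parts of size $s$? Turán (1941) answered it for $s=1$. The case $m=2$ is the Zarankiewicz problem (Kővári et al., 1954), whose sparse form appears in the study of dispersers (Radhakrishnan and Ta-Shma, 2000). Quantitative Erdős–Stone theorems (Chvátal and Szemerédi, 1981; Bollobás and Kohayakawa, 1994) allow more parts and already exhibit the ratio $\log n/\log m$. However, they fix $m$ and the density and take $n$ sufficiently large. Recent work on blowups (Girão et al., 2024; Fox et al., 2026) likewise fixes the graph being blown up. Our application needs constants independent of $m$, as well as parts of up to linear size. As a by-product, we determine the order of magnitude of the answer for all $n\ge2ms$.

## 2. Preliminaries

A *hypergraph* of order $n$ consists of a set $V$ of $n$ vertices and a family of subsets of $V$, called edges, none of which contains another. The *distance* $d(u,v)$ of distinct vertices is the least length of a sequence of edges in which the first contains $u$, the last contains $v$, and consecutive edges intersect.

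A *hyperpath* is a hypergraph whose edges cover $V$ and can be ordered so that two of them intersect exactly when they are consecutive. A *$c$-hyperstar* with $m\ge2$ edges is given by a partition of $V$ into a *center* $C$ of size $c\ge1$ and nonempty *petals* $P_1,\dots,P_m$. Its edges are the sets $C\cup P_i$. A *$(\le c)$-hyperstar* is one whose center has size at most $c$. A hypergraph is *$r$-uniform* if all its edges have size $r$.

Two vertices of a hyperstar form a *cross pair* if they lie in different petals. Cross pairs have distance 2, and all other pairs of distinct vertices have distance 1.

Throughout, $m\ge2$, $c\ge1$ and $s\ge1$ are integers, and $t=n-c\ge ms$. We write $\mathcal S(n,m,c,s)$ for the class of $c$-hyperstars on $V$ with exactly $m$ petals, each of size at least $s$. The quantity $\lambda$ is defined by (1). All constants in asymptotic notation are absolute.

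We use standard facts about entropy $H$, mutual information $I$, and Kullback–Leibler divergence $\mathrm{KL}$, with natural logarithms (Cover and Thomas, 2006).

### 2.1. Learning From SP Queries

A learner for a class of hypergraphs on $V$ asks for distances in an unknown target from the class. It may stop once only one member of the class agrees with the answers. Except in Remark 14, learners are deterministic and adaptive. We assume that they query only pairs of distinct vertices and never repeat a query. Computation is not charged.

The *query complexity* of a class is the least worst-case number of queries of a learner for it. As in Fallat et al. (2024), the *query graph* is the graph on $V$ whose edges are the pairs asked so far.

**Definition 1** *A graph on $V$* hits *a hyperstar if one of its edges is a cross pair, and* misses *it otherwise. We denote by $Z=Z(n,m,c,s)$ the least number of edges in a graph that hits every member of $\mathcal S(n,m,c,s)$, and by $Q=Q(n,m,c,s)$ the query complexity of this class.*

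## 3. Learning hyperpaths

Several of our lower bounds use an oracle that begins by answering 1 to every query. Hyperpaths give the simplest example. Theorem 5 of Fallat et al. (2024) shows that $3n-6$ queries suffice for the following class.

**Theorem 2** *For $n\ge5$, at least $3n-10$ SP queries are needed to learn the class of hyperpaths of order $n$ with at least three edges.*

**Proof** The oracle answers 1 until the learner stops or has asked $n-2$ queries. Let $G$ be the query graph at that time. Since $G$ has at most $n-2$ edges, at least two of its components are trees. Choose vertices $x,y$ of degree at most one in two different such components. There are vertices $x',y'$, with $x,y,x',y'$ all distinct, such that $x$ has no neighbor other than $x'$ and $y$ has no neighbor other than $y'$. The hyperpath with edges

$$e_1=\{x,x'\},\qquad e_2=V\setminus\{x,y\},\qquad e_3=\{y',y\}$$

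agrees with all answers so far. The oracle adopts it as the target.

Let $z$ be any of the other $n-4$ vertices. Adding $z$ to $e_1$ gives another member of the class and changes only the distance $d(x,z)$. Hence the learner must ask $(x,z)$, and by symmetry also $(y,z)$. None of these pairs is an edge of $G$. In particular, the learner has not stopped, so $G$ has exactly $n-2$ edges. The total number of queries is at least $n-2+2(n-4)=3n-10$. ■

## 4. Learning hyperstars

The learner of Fallat et al. (2024) searches for a cross pair by querying one vertex at a time against all others. It may thus spend $n-1$ queries on each center vertex. We instead spread the queries evenly, using powers of a cycle, which are classical examples of tough graphs (Chvátal, 1973). Steps 2 and 3 below are as in Fallat et al. (2024), and Step 3 is due to Reyzin and Srivastava (2007).

**Algorithm 1** *Arrange the vertices on a cycle in any order.*

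1. *For $k=1,2,\dots$, query the pairs at cyclic distance $k$, until some pair $(u,v)$ receives the answer 2.*
2. *Obtain the distances from $u$ and $v$ to all other vertices. The center consists of the vertices at distance 1 from both.*
3. *Compare each vertex outside the center with one representative of every petal found so far. If some answer is 1, add it to that petal. Otherwise, start a new petal.*

**Theorem 3** *Algorithm 1 learns any $c$-hyperstar of order $n$ with $m\ge2$ edges using at most $mn+cn/m+3n$ SP queries, without knowing $m$ or $c$. Moreover, $Z\le n+cn/m$.*

**Proof** Walk once around the cycle, skipping center vertices. Each petal is left at least once, so the petal changes at least $m$ times. The runs of center vertices skipped at these changes are disjoint, and hence one of them has length at most $\lfloor c/m\rfloor$. Thus some cross pair has cyclic distance at most $\lfloor c/m\rfloor+1$. There are at most $n+cn/m$ pairs within this cyclic distance, which bounds both $Z$ and the cost of Step 1.

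Every vertex outside the center forms a cross pair with $u$ or with $v$. Hence Step 2 is correct, and it uses at most $2n$ queries. Step 3 uses at most $mt\le mn$ queries. ■

**Remark 4** *Theorem 8 of Fallat et al. (2024) states the complexity as $\Theta(mn+cn)$, also when $m$ is known. Its upper bound is valid. Its lower bound $\Omega(cn)$, however, is derived from hyperstars with two edges. By Theorem 3, that bound fails for targets with $m$ edges whenever $m\to\infty$ and $m=o(c)$.*

To obtain tight bounds, we first show that the search for a cross pair cannot be avoided.

**Lemma 5** $Z-1\le Q\le Z+2n+mt$.

**Proof** For the upper bound, replace Step 1 of Algorithm 1 by querying the edges of a smallest graph that hits every member of the class.

For the lower bound, answer 1 to the first $Z-2$ queries. At any time in this period, the query graph misses some member $S$ of the class. After adding a cross pair of $S$, it still has fewer than $Z$ edges, so it misses a second member $S'\ne S$. Both agree with all answers, and the learner cannot stop. ■

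The terms $n$ and $mt$ are necessary as well. The last part of the next proof adapts the exchange argument that Devanny et al. (2016) used for partitions into classes of equal size.

**Lemma 6** *If $t>m$, then $Q\ge c/2$ and $Q\ge mt/1000$. In particular, $Q=\Omega(n+mt)$.*

**Proof** Fewer than $c/2$ queries involve fewer than $c$ vertices. If all of them are answered by 1, every $c$-set containing these vertices is a possible center. There are at least two such sets, so $Q\ge c/2$.

For the second bound, the oracle reveals the center. We consider only the other $t$ vertices and the queries among them.

First suppose $t<2m$, so that $s=1$. The oracle answers 2. As long as the query graph has fewer than $\binom m2$ edges, it is $(m-1)$-colorable, and so it has a partition into exactly $m-1$ nonempty independent sets. Since $t\ge m+1$, either one of these sets has at least three vertices or two of them have two vertices. Splitting off a vertex therefore yields at least two different consistent partitions into $m$ petals. Hence $Q\ge\binom m2\ge mt/8$.

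Now suppose $t\ge2m$, and assume that the learner always stops within $q=\lfloor mt/1000\rfloor$ queries. The oracle maintains a consistent partition into petals of size $\lfloor t/m\rfloor$ or $\lceil t/m\rceil$. These sizes lie between $\max\{s,2\}$ and $3t/(2m)$. After each answer, it *freezes*

- every vertex of degree at least $m/16$ in the query graph, and
- all vertices of every petal whose degrees sum to at least $t/16$.

Frozen vertices are never moved, and the answer 1 will only be given for two frozen vertices. The number of frozen vertices never exceeds

$$\frac{32q}{m}+\frac{32q}{t}\cdot\frac{3t}{2m}\le0.08\,t.$$

Let $u$ be an unfrozen vertex in a petal $P$. Call $w$ a *partner* of $u$ if (i) $w$ is unfrozen, (ii) $w\notin P$, (iii) the petal of $w$ contains no neighbor of $u$, and (iv) $w$ has no neighbor in $P$. These conditions exclude at most $(0.08+\frac34+\frac3{32}+\frac1{16})t<t$ vertices, so a partner exists. All earlier queries involving $u$ or $w$ were answered by 2. By (iii) and (iv), exchanging $u$ and $w$ preserves these answers.

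When the learner queries two vertices of the same petal, at least one of them unfrozen, the oracle exchanges that vertex with a partner and answers 2. Otherwise it answers according to the current partition. When the learner stops, one more exchange is possible. It changes the partition, since every petal has at least two vertices. Thus the target has not been identified, a contradiction. ■

## 5. Finding a cross pair

It remains to determine $Z$. Theorem 3 gives the upper bound corresponding to the first term of $\lambda$. Two further constructions take advantage of large petals. The first is the usual random disperser (cf. Radhakrishnan and Ta-Shma, 2000).

**Lemma 7** $Z\le21n+50\dfrac{n^2}{ms}\ln\dfrac nt$.

**Proof** Let $D=\lceil20+50\frac n{ms}\ln\frac nt\rceil$. Join each vertex to $D$ independent uniformly random vertices, discarding loops and repeated edges.

Given a member of the class, split its petals into groups of $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ petals. This yields disjoint sets $A,B$ of sizes $a\le b$ with $a+b=t$ and $a\ge ms/3$. It suffices to show that, with positive probability, any two disjoint sets of such sizes are joined by an edge.

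Put $\beta=b/n$. Using $\ln(t/b)\le a/b$, $b\ge t/2$, and $y\le1+y\ln y$ for $y=n/t$, we obtain

$$\frac na\ln\frac1\beta\le\frac{3n}{ms}\ln\frac nt+\frac{2n}{t}\le2+\frac{5n}{ms}\ln\frac nt\le\frac D{10}.$$

Since $\beta\le\ln\frac1{1-\beta}$ and $1-\beta\le\ln\frac1\beta$, the entropy bound for binomial coefficients gives

$$\ln\binom nb\le n\Big(\beta\ln\frac1\beta+(1-\beta)\ln\frac1{1-\beta}\Big)\le2n\ln\frac1\beta\,\ln\frac1{1-\beta}.$$

A fixed pair $A,B$ therefore has no joining edge with probability at most $(1-\beta)^{aD}\le\binom nb^{-5}$. As $a\le b\le n-a$, there are at most $\binom nb^2$ pairs of these sizes. Summing over $b$ and using $\binom nb\ge n$, the failure probability is at most $n\cdot n^{-3}<1$. ■

The second construction is a union of random partitions into cliques. Its analysis is the standard calculation for unbalanced expanders (see Vadhan, 2012). Alon et al. (2003) used line graphs in a related way to force large components.

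**Lemma 8** $Z=O\Big(n+\dfrac{n^2}{ms}\log_m\dfrac ns\Big)$.

**Proof** If $m<144$, then $\ln(n/t)\le5\log_m(n/s)$, and Lemma 7 applies. So assume $m\ge144$. Since $n/s>m$, we have

$$k:=\lceil12\log_m(n/s)\rceil\le13\log_m(n/s).$$

Let $R=\lfloor ms/2\rfloor\ge ms/3$, and choose independent uniformly random maps $f_1,\dots,f_k:V\to\{1,\dots,R\}$. Join two vertices if they have the same value under some $f_i$. By Markov's inequality, this graph has at most $kn^2/R$ edges with probability at least $1/2$.

Fix an $s$-set $A$ and reveal the $ks$ values of the maps on $A$ one at a time. Whatever was revealed before, each value repeats an earlier value of the same map with probability at most $s/R\le3/m$. The probability of at least $ks/2$ repetitions is thus at most

$$2^{ks}(3/m)^{ks/2}=(12/m)^{ks/2}\le m^{-ks/4}\le(n/s)^{-3s}.$$

There are at most $(en/s)^s\le(n/s)^{2s}$ choices of $A$, and $(n/s)^{-s}<1/2$. We can therefore fix the maps so that the graph has at most $kn^2/R$ edges and $\sum_i|f_i(A)|>ks/2$ for every $s$-set $A$.

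Suppose this graph misses a member of the class. Choose an $s$-set in each of its $m$ petals. Under each $f_i$, these sets have pairwise disjoint images. Hence $mks/2<kR$, contrary to the choice of $R$. ■

We now show that no graph does substantially better than all three constructions. Given a graph of density $p$, we must find $m$ mutually non-adjacent petals. Choosing vertices greedily and deleting their neighborhoods guarantees only about $1/p$ vertices, whereas we need about $\lambda/p$.

Instead, we give each prospective petal a hidden random vertex, and we draw the members of that petal from the conditional distribution of this vertex. A proposed member is rejected if it is equal or adjacent to the hidden vertex of another petal. Occasional false alarms limit the information revealed by these tests, so that the proposals rarely repeat. We borrow the product structure of transcripts and the measure of revealed information from communication complexity (see Bar-Yossef et al., 2004). The false alarms are a one-sided form of randomized response (Warner, 1965).

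**Theorem 9** *Let $G$ be a graph on $V$ with $q$ edges, and put $p=(2q+n)/n^2$. If*

$$pms\le2^{-10}\lambda,\tag{2}$$

*then $G$ misses some member of $\mathcal S(n,m,c,s)$. Consequently, $2Z+n>2^{-10}\,n^2\lambda/(ms)$.*

**Proof** Write $N[z]$ for the set consisting of $z$ and its neighbors in $G$. For independent uniform vertices $z$ and $x$, we have $\Pr[x\in N[z]]=p$. Since $p\ge1/n$ and $\lambda\le\log_2(n/s)$, condition (2) gives $(n/s)\log_2(n/s)\ge2^{11}$. Hence

$$n/s\ge256.\tag{3}$$

*The process.* Put $M=8m$ and $T=Ms$. Players $0,1,\dots,M$ hold independent uniformly random vertices $x_0,\dots,x_M$. Let $\pi_0=1/16$, and let $\pi_i=1/(16M)$ for $i\ge1$. The sets $A_1,\dots,A_M$ are initially empty.

There are $T$ rounds. Each player $j\ge1$ *owns* $s$ of them, according to a fixed schedule. The *transcript* $\Pi$ lists everything announced so far, and $\mu_i$ denotes the conditional distribution of $x_i$ given $\Pi$. A round owned by $j$ has three steps.

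1. A vertex $z$ is drawn from $\mu_j$, using fresh randomness, and is announced.
2. Each player $i\ne j$ announces whether it raises an *alarm*. It does so with probability 1 if $x_i\in N[z]$, and with probability $\pi_i$ otherwise, using an independent coin.
3. If there is no alarm, $z$ is added to $A_j$.

After the last round, let $A_0$ be the support of $\mu_0$.

*The sets are mutually non-adjacent.* Once $z$ is added to $A_j$, the transcript implies that $x_i\notin N[z]$ for all $i\ne j$. Thus $\mu_i(N[z])=0$ from then on. No vertex of $N[z]$ is later added to such a set $A_i$, and none belongs to $A_0$. It follows that $A_0,\dots,A_M$ are pairwise disjoint and that no edge of $G$ joins two of them.

*Alarms are rare.* Given $x_0,\dots,x_M$, the probability of a fixed transcript is a product of factors, each depending on at most one $x_i$. Indeed, the factors from Step 1 depend only on the transcript, and Step 2 contributes one factor per player. Therefore the $x_i$ remain independent conditionally on $\Pi$.

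Consider a round owned by $j$, and let $i\ne j$. Conditionally on the preceding transcript, both $(z,x_i)$ and $(x_j,x_i)$ have distribution $\mu_j\times\mu_i$. Averaging over transcripts shows that $(z,x_i)$ is uniform on $V^2$. So in every round,

$$\Pr[x_i\in N[z]]=p.\tag{4}$$

By (2) and $\lambda\le s$, we have $Mp\le2^{-7}$. The probability of an alarm in any given round is thus at most $Mp+\sum_i\pi_i\le2^{-7}+\frac18<\frac14$.

*Little information is revealed.* We claim that, at all times and for every $i$,

$$I(x_i;\Pi)\le pT\ln(1/\pi_i).\tag{5}$$

Fix a round. Let $W$ consist of the preceding transcript, the vertex $z$, and the announcements of the players other than $i$ in Step 2. Given the preceding transcript, these new data depend only on fresh randomness and on the $x_l$ with $l\ne i$. They are therefore conditionally independent of $x_i$. If $i$ owns the round, it follows that the round adds nothing to $I(x_i;\Pi)$.

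Otherwise, let $F$ indicate whether $i$ raises an alarm. By the chain rule, the round adds $I(x_i;F\mid W)$. Write $\mathcal L$ for a conditional distribution and $\mathcal B$ for the Bernoulli distribution with mean $\pi_i$. Then

$$I(x_i;F\mid W)=\mathbb E\,\mathrm{KL}\big(\mathcal L(F\mid x_i,W)\,\|\,\mathcal B\big)-\mathbb E\,\mathrm{KL}\big(\mathcal L(F\mid W)\,\|\,\mathcal B\big).$$

The first divergence equals $\ln(1/\pi_i)$ if $x_i\in N[z]$, and it equals 0 otherwise. The second is nonnegative. By (4), the round adds at most $p\ln(1/\pi_i)$. Summing over rounds proves (5).

*Repetitions are rare.* Consider the beginning of a round owned by $j$. The current set $A_j$ is determined by $\Pi$ and has at most $s$ elements. Let $\rho=\Pr[z\in A_j]$. Since $z$ and $x_j$ have the same distribution given $\Pi$, also $\rho=\Pr[x_j\in A_j]$. Distinguishing whether or not $x_j\in A_j$, as in Fano's inequality, gives

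$$H(x_j\mid\Pi)\le\ln2+\rho\ln s+(1-\rho)\ln n.$$

Now use $H(x_j)=\ln n$, then (5), then $128m\le m^8$, and finally (2) with $\lambda\le\log_m(n/s)$. We obtain

$$\rho\ln\frac ns\le\ln2+8pms\ln(128m)\le\ln2+64\,pms\ln m\le\ln2+\frac1{16}\ln\frac ns.$$

By (3), $\rho\le\frac18+\frac1{16}<\frac14$.

*The sets are large.* Each round thus adds a new vertex with probability at least $1/2$. The final value of $X=|A_1|+\dots+|A_M|$ satisfies $X\le T$ and $\mathbb EX\ge T/2$. Hence $X\ge T/4=2ms$ with probability at least $1/3$.

For player 0, we have $H(x_0\mid\Pi)\le\mathbb E\ln|A_0|$ at the end of the process. By (5), and by (2) with $\lambda\le\ln(n/t)$,

$$\mathbb E\ln\frac n{|A_0|}\le8pms\ln16\le\frac14\ln\frac nt.$$

Markov's inequality gives $\Pr[|A_0|<t]\le1/4$. So there is an outcome with both $X\ge2ms$ and $|A_0|\ge t$.

Fix such an outcome. Merge $A_1,A_2,\dots$ into groups, closing each group as soon as it has at least $s$ vertices. A closed group has fewer than $2s$ vertices, so we obtain at least $m-1$ of them. Take $s$ vertices from each of $m-1$ groups, and take $t-(m-1)s\ge s$ vertices from $A_0$. Use these $m$ sets as petals and the remaining $c$ vertices as the center. This is a member of $\mathcal S(n,m,c,s)$ that $G$ misses. ■

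Our main result now follows.

**Theorem 10** *Let $m\ge2$, $c\ge1$, $s\ge1$ and $t=n-c$, where $t\ge ms$ and $t>m$. The deterministic adaptive SP query complexity of $\mathcal S(n,m,c,s)$ is*

$$\Theta\Big(n+mt+\frac{n^2}{ms}\min\Big\{s,\ \log_m\frac ns,\ \ln\frac nt\Big\}\Big).$$

**Proof** Theorem 3 gives $Z\le n+\frac{n^2}{ms}\cdot s$. Together with Lemmas 7 and 8 and Theorem 9, this yields

$$n+Z=\Theta\Big(n+\frac{n^2\lambda}{ms}\Big).\tag{6}$$

This step does not use $t>m$. By Lemmas 5 and 6, $Q=\Theta(n+mt+Z)$. ■

We apply the theorem to the two classes of hyperstars considered by Fallat et al. (2024).

**Corollary 11** *Let $2\le m\le n-2$ and $1\le c\le n-m$. The query complexity of the class of $(\le c)$-hyperstars of order $n$ with exactly $m$ edges is $\Theta(mn+cn/m)$. The upper bound is attained without knowledge of $m$ or $c$.*

**Proof** The upper bound is Theorem 3. The subclass $\mathcal S(n,m,1,1)$ requires $\Omega(mn)$ queries by Lemma 6. Next, let $c'=\min\{c,n-m-1\}\ge c/2$. For the subclass $\mathcal S(n,m,c',1)$, we have $\lambda\ge c'/n$, because $\ln\frac n{n-c'}\ge c'/n$. So Theorem 10 gives the lower bound $\Omega(cn/m)$. ■

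**Corollary 12** *Let $m\ge2$, $s=r-c\ge2$ and $n=c+ms$. The query complexity of the class of $r$-uniform $c$-hyperstars of order $n$ is*

$$\Theta\Big(n+m^2s+\frac{n^2}{ms}\min\Big\{s,\ \log_m\frac ns\Big\}\Big).$$

**Proof** This class is $\mathcal S(n,m,c,s)$ with $t=ms$, and $\log_m(n/s)\le1+\log_2(n/t)$. If $n\ge2t$, the right side is at most $3\ln(n/t)$, so omitting the third term changes $\lambda$ by at most a factor of 3. If $n<2t$, the last summand is $O(n)$ both here and in Theorem 10. ■

For example, suppose the petals of a uniform hyperstar contain $\Theta(\sqrt n)$ vertices in total. The complexity is then $\Theta(n^{3/2}\log n)$ for a constant number of petals, $\Theta(n^{3/2}\log n/\log\log n)$ for about $\log n$ petals, and $\Theta(n^{3/2})$ for about $n^{1/4}$ petals.

To state the extremal consequence, let $K_m(s)$ be the complete $m$-partite graph with parts of size $s$. Let $\mathrm{ex}(n,K_m(s))$ be the largest number of edges in a graph of order $n$ that does not contain it.

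**Corollary 13** *For all $m\ge2$, $s\ge1$ and $n\ge2ms$,*

$$\binom n2-\mathrm{ex}(n,K_m(s))=\Theta\Big(\frac{n^2}{ms}\min\Big\{s,\ \log_m\frac ns\Big\}\Big).$$

**Proof** Taking complements shows that the left side equals $Z(n,m,n-ms,s)$. A graph with fewer than $n/4$ edges has more than $n/2\ge ms$ isolated vertices, so $Z\ge n/4$. The expression on the right is at least $n$. The claim now follows from (6), with the third term of $\lambda$ omitted as in the proof of Corollary 12. ■

**Remark 14** *The restriction to deterministic learners is necessary. Every member of $\mathcal S(n,m,c,s)$ has at least $t(m-1)s/2$ cross pairs. Querying random pairs in Step 1 of Algorithm 1 therefore gives an error-free learner that uses $O(n+mt+n^2/(mst))$ queries in expectation. In each of the three examples following Corollary 12, this is $O(n)$.*

## 6. Conclusions

For deterministic learners, the adaptive bound of Fallat et al. (2024) for hyperpaths is optimal to within four queries, while their bound for hyperstars can be improved by a factor of order up to $\sqrt n$. Additional petals make the final partition more expensive to learn, but they also make the first cross pair easier to find. Theorem 10 determines both effects up to constant factors.

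Two questions remain open. First, Algorithm 1 needs no parameters, whereas the constructions in Lemmas 7 and 8 do. We do not know whether one learner can attain Theorem 10 for all parameter values simultaneously. Second, our classes prescribe only the number of petals, their total size, and a lower bound on their individual sizes. It would be interesting to determine the complexity for every prescribed sequence of petal sizes.

## Appendix A. Overview of Notation

| Symbol | Meaning |
|---|---|
| $n$ | number of vertices |
| $m$ | number of edges, equivalently of petals |
| $c$ | size of the center |
| $t=n-c$ | total size of the petals |
| $s$ | lower bound on the size of each petal |
| $\lambda$ | $\min\{s,\log_m(n/s),\ln(n/t)\}$ |
| $Q$ | query complexity of $\mathcal S(n,m,c,s)$ |
| $Z$ | least number of edges in a graph hitting every member of $\mathcal S(n,m,c,s)$ |
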